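\documentclass{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SBsection}[1]{\vspace{.2cm}\begin{center}\textsc{#1}\end{center}}
\newcommand{\SBsubsection}[1]{\begin{center}\textit{#1}\end{center}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\begin{center}
\emph{Running head:}

A SHORT PROOF OF MIXED BRANCH REPULSION

\vspace{.5cm}

{\LARGE A line through two points decides when a mixture on one quartet
mimics another}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5cm}

\noindent Keywords: Phylogenetics; Mixture Model; Mixed Branch Repulsion;
Two-State Symmetric Model

\SBsection{Abstract}

Under the two-state symmetric model, data pooled from two sets of branch
lengths on one quartet tree can have exactly the distribution of unmixed data
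from a different quartet. Matsen and Steel proved this in 2007 and determined
all parameters for which it happens. Here we give a short, self-contained
proof of their theorem and its converse. The pendant edges of the mixture
determine two points in the plane, and the mixture fits the other topology
precisely when the segment between them runs up a line set by the internal
edges and the mixing weight. The two nonlinear inequalities of the theorem
say that this line has slope less than one and passes below the origin. In a
separate argument we show that the theorem's requirement of sufficiently long
pendant edges can be dropped.

\newpage

Different sites of an alignment may share a tree and yet evolve with
different branch lengths. Their expected site pattern frequencies are then a
weighted average, or \emph{mixture}, of those for the separate classes of
sites. Such data can mislead reconstruction methods \citep{chang,kt}, and
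mixtures on different topologies can even coincide \citep{ssh,sv}.
\citet{ms} found something stronger: under the two-state symmetric model, a
mixture of just two branch length sets on the quartet $12|34$ can equal an
\emph{unmixed} distribution on $13|24$. This is the exact form of what they
named \emph{mixed branch repulsion}.

To state their result, number the pendant edges by their taxa and give the
internal edge the number $5$. Write $t_i$ and $s_i$ for the two lengths of
edge $i$, and put $k_i=\exp(-2(t_i-s_i))$. Suppose that
\begin{gather}
k_1>k_3>k_4>1>k_2>0, \label{eq:order}\\
\frac{1-k_1^2}{k_1}\,\frac{1-k_4^2}{k_4}
+\frac{1-k_2^2}{k_2}\,\frac{1-k_3^2}{k_3}>0, \label{eq:intercept}\\
\frac{k_1+k_4}{1+k_1k_4}\cdot\frac{k_2+k_3}{1+k_2k_3}>1. \label{eq:slope}
\end{gather}
Then the internal branch lengths and the mixing weight can be chosen so that
the mixture mimics a $13|24$ tree, provided the pendant edges are long
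enough. Conversely, every example satisfies these inequalities after
relabeling. These are Propositions~6 and~7 of \citet{ms}; the precise
statements appear below as Propositions~\ref{prop:main}
and~\ref{prop:converse}.

Here we derive both statements from one picture (Figure~1). Consider the
points
\[
U=(k_1k_4+k_2k_3,\ k_1k_2+k_3k_4),\qquad
V=(k_1k_3+k_2k_4,\ 1+k_1k_2k_3k_4).
\]
Multiplying out a single product of two binomials shows that the mixture fits
$13|24$ exactly when $U$ is to the left of $V$ and both lie on the line
\[
y=e^{-2(t_5+s_5)}\,x-h .
\]
The number $h$ is a sum of two positive terms, and the mixing weight enters
nowhere else. By adjusting $t_5$, $s_5$ and the weight, we can obtain every
line that has slope between zero and one and passes below the origin. So we
need only draw the line through $U$ and $V$ and see whether it is of this
kind. Inequality (\ref{eq:intercept}) says that it passes below the origin,
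and (\ref{eq:slope}) says that its slope is less than one. The ordering
(\ref{eq:order}) is recovered by comparing the four coordinates of $U$ and
$V$.

For instance, the first example in Table~1 of \citet{ms}, with its two branch
length sets exchanged, has $(k_1,k_2,k_3,k_4)=(21,\,0.11,\,3,\,2)$ up to
rounding. Thus $U=(42.33,\,8.31)$ and $V=(63.22,\,14.86)$, and the line is
approximately $y=0.3135x-4.962$. Its slope gives $t_5+s_5\approx0.580$, in
agreement with the tabulated lengths $0.213$ and $0.367$.

We also obtain a little more than the original theorem. Each pendant length
of the mimicked tree lies strictly between $t_i$ and $s_i$
(Proposition~\ref{prop:between}). It is therefore always positive, and no
extra lower bound on the pendant lengths is needed. This contrasts with
mixtures that mimic a tree of their own topology, in which a pendant edge can
come out far shorter than in either class \citep[Proposition~5]{ms}. Our
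proof of the original theorem does not depend on this addition.

We now describe what the argument takes from earlier work. The Fourier
coordinates are those of the Hadamard transform \citep{hp,ss}, and the
quartet invariants go back to \citet{cf}; we prove the little that we need
about them. The ratios $k_i$, the four sums that serve as coordinates of $U$
and $V$, the expression of (\ref{eq:intercept}) and (\ref{eq:slope}) through
these sums, and the use of the Klein four group are all due to \citet{ms}.
Their proof expands three polynomial conditions separately, eliminates a
variable, and studies the coefficients and discriminant of the remaining
quadratic. It then reaches (\ref{eq:order}) through a chain of derived
inequalities and a division into cases. The simplification here is to treat
the two invariants alike, as the \emph{same linear equation} imposed at two
points. One expansion then replaces three, the sign analysis becomes the
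observation that $h>0$, and the converse needs no cases.

Later papers have extended the phenomenon and marked its limits.
\citet{mms} build on the quartet case to show that, on larger trees, the
mimicked topology is at most one nearest neighbor interchange from the true
one. \citet{ars} show that, with $\kappa$ states, a mixture of fewer than
$\kappa$ classes on one tree cannot mimic a different resolved tree. They
also give a parameter count that makes the two-state examples plausible,
while noting that it is not a proof. The course notes of \citet{aroor} give
an exposition of the quartet result. We know of no earlier proof of the
characterization that is simpler than the original.

Two questions are left open here. Is there an equally simple description of
the three-class mixtures that mimic another quartet? And does the bound on
pendant lengths persist when the two states have unequal frequencies?

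\newpage
\SBsection{Appendix}

This appendix contains the proofs, which rely on no outside results. We begin
with the standard description of a quartet in Fourier coordinates. We then
prove the theorem and its converse, and finish with the additional result on
pendant edges.

\SBsubsection{Fourier coordinates of a quartet}

Take the two states to be $\pm1$. In the two-state symmetric model the state
at a root is uniform, and an edge of length $\gamma$ multiplies the state by
an independent random sign of mean $e^{-2\gamma}$. This mean is the
\emph{fidelity} of the edge. Positive lengths correspond to fidelities in
$(0,1)$.

For $A\subseteq\{1,2,3,4\}$, the \emph{Fourier coordinate} at $A$ is the
expected product of the states of the taxa in $A$. These products form a
basis for the functions on $\{\pm1\}^4$, so the coordinates determine the
site pattern frequencies. The coordinates with $|A|$ odd vanish by symmetry,
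and from now on $|A|$ is even. The root state then cancels from the product,
and the sign on an edge survives just when an odd number of members of $A$
lie on each side of it. Hence a quartet with fidelities $\mu_1,\dots,\mu_5$
has coordinates
\begin{equation}\label{eq:tree}
m_A=\begin{cases}
\mu_5\,\mu_A&\text{if $A$ is a pair separated by the internal edge,}\\
\mu_A&\text{otherwise.}
\end{cases}
\end{equation}
Here $\mu_A=\prod_{i\in A}\mu_i$, and we use the same shorthand for other
quantities attached to the edges. Write $\bar A$ for the complement of $A$,
and put $P_A=m_Am_{\bar A}$.

\begin{lem}\label{lem:tree}
A positive vector $m$ with $m_\emptyset=1$ has the form (\ref{eq:tree}) for
the topology $13|24$, with some $\mu_1,\dots,\mu_5>0$, if and only if it
satisfies the phylogenetic invariants
\begin{equation}\label{eq:inv}
P_{13}=P_\emptyset,\qquad P_{14}=P_{12}.
\end{equation}
In that case
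\begin{equation}\label{eq:mu}
\mu_5^2=\frac{P_{14}}{P_{13}},\quad
\mu_1^2=\frac{m_{12}m_{13}}{m_{23}},\quad
\mu_2=\frac{m_{12}}{\mu_1\mu_5},\quad
\mu_3=\frac{m_{13}}{\mu_1},\quad
\mu_4=\frac{m_{14}}{\mu_1\mu_5}.
\end{equation}
\end{lem}

\begin{proof}
Substituting (\ref{eq:tree}) gives (\ref{eq:inv}) and (\ref{eq:mu}).
Conversely, define the $\mu_i$ by (\ref{eq:mu}). They reproduce $m_{12}$,
$m_{13}$ and $m_{14}$, and also
$\mu_2\mu_3\mu_5=m_{12}m_{13}/\mu_1^2=m_{23}$ and
$\mu_2\mu_4=P_{14}/(m_{13}\mu_5^2)=m_{24}$. The invariants determine $m_{34}$
and $m_{1234}$ from these five coordinates.
\end{proof}

We say that $m$ \emph{fits} $13|24$ if it satisfies (\ref{eq:inv}) and the
resulting internal branch length is positive, that is, $P_{14}<P_{13}$. It
\emph{mimics} a $13|24$ tree if the resulting pendant lengths are positive as
well, that is, $\mu_1,\dots,\mu_4<1$.

\SBsubsection{Mixtures and the line through two points}

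From now on $m$ is the mixture of two $12|34$ trees with positive branch
lengths $t_i$ and $s_i$, taken with weights $\alpha$ and $1-\alpha$, where
$0<\alpha<1$. Let $\theta_i=e^{-2t_i}$ and $\psi_i=e^{-2s_i}$, and set
\[
k_i=\frac{\theta_i}{\psi_i},\qquad K=k_1k_2k_3k_4,\qquad
\chi_A=k_A+k_{\bar A},\qquad \rho=\frac{\alpha}{1-\alpha}.
\]
(These are the $k_i$ in the statement of Matsen and Steel. Their proof uses
the reciprocals, which amounts to exchanging the two trees.) The two points
of the main text are $U=(\chi_{14},\chi_{12})$ and
$V=(\chi_{13},\chi_\emptyset)$.

\begin{lem}\label{lem:line}
The mixture fits $13|24$ if and only if $\chi_{14}<\chi_{13}$ and both $U$
and $V$ lie on the line $y=\theta_5\psi_5\,x-h$, where
\begin{equation}\label{eq:h}
h=K(1-\theta_5^2)\,\rho+(1-\psi_5^2)/\rho>0.
\end{equation}
\end{lem}

\begin{proof}
Expectations are linear in the distribution, so (\ref{eq:tree}) gives
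$m_A=(1-\alpha)\psi_A(\rho uk_A+v)$. Here $(u,v)=(\theta_5,\psi_5)$ for
$A=13,24,14,23$, and $(u,v)=(1,1)$ otherwise. Multiplying the expressions for
$A$ and $\bar A$,
\[
P_A=c\,\bigl(uv\,\chi_A+Ku^2\rho+v^2/\rho\bigr),\qquad
c=\alpha(1-\alpha)\psi_1\psi_2\psi_3\psi_4>0.
\]
The lemma is now read off from
\begin{align*}
P_{13}-P_\emptyset&=c\,(\theta_5\psi_5\,\chi_{13}-h-\chi_\emptyset),\\
P_{14}-P_{12}&=c\,(\theta_5\psi_5\,\chi_{14}-h-\chi_{12}),\\
P_{13}-P_{14}&=c\,\theta_5\psi_5\,(\chi_{13}-\chi_{14}).\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:signs}
Suppose $\chi_{14}<\chi_{13}$, and let $y=ax-b$ be the line through $U$ and
$V$, so that
\begin{equation}\label{eq:ab}
a=\frac{\chi_\emptyset-\chi_{12}}{\chi_{13}-\chi_{14}},\qquad
b=\frac{\chi_\emptyset\chi_{14}-\chi_{12}\chi_{13}}{\chi_{13}-\chi_{14}}.
\end{equation}
Then $a<1$ is equivalent to (\ref{eq:slope}), and $b>0$ is equivalent to
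(\ref{eq:intercept}).
\end{lem}

\begin{proof}
The inequality $a<1$ says that
$\chi_\emptyset+\chi_{14}=(1+k_1k_4)(1+k_2k_3)$ is less than
$\chi_{12}+\chi_{13}=(k_1+k_4)(k_2+k_3)$, which is (\ref{eq:slope}). Next,
\begin{align*}
\chi_\emptyset\chi_{14}&=k_2k_3(1+k_1^2k_4^2)+k_1k_4(1+k_2^2k_3^2),\\
\chi_{12}\chi_{13}&=k_2k_3(k_1^2+k_4^2)+k_1k_4(k_2^2+k_3^2).
\end{align*}
The difference is $k_2k_3(1-k_1^2)(1-k_4^2)+k_1k_4(1-k_2^2)(1-k_3^2)$, which
is $K$ times the left side of (\ref{eq:intercept}).
\end{proof}

\begin{prop}[Matsen and Steel]\label{prop:main}
Let $k_1,\dots,k_4$ satisfy (\ref{eq:order}), (\ref{eq:intercept}) and
(\ref{eq:slope}). There is a $\pi_5\in(0,1)$ such that every
$k_5\in(\pi_5,\pi_5^{-1})$ close enough to either endpoint admits a weight
$\alpha$ with the following property. Whenever
\[
e^{-2(t_5+s_5)}=\pi_5\quad\text{and}\quad
e^{-2(t_i-s_i)}=k_i\quad(i=1,\dots,5),
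\]
the mixture satisfies the $13|24$ invariants and the resulting internal
branch length is positive. The resulting pendant lengths are positive once
the pendant lengths being mixed are large enough.
\end{prop}

\begin{proof}
We have $\chi_{13}-\chi_{14}=(k_1-k_2)(k_3-k_4)>0$. Lemma~\ref{lem:signs}
gives $a<1$ and $b>0$, and so $a=(\chi_{12}+b)/\chi_{14}>0$. Take $\pi_5=a$.
For $k_5\in(a,a^{-1})$, both $\theta_5^2=ak_5$ and $\psi_5^2=a/k_5$ lie in
$(0,1)$.

By Lemma~\ref{lem:line}, the mixture fits $13|24$ exactly when $h=b$. As
$\rho$ runs over $(0,\infty)$, the sum (\ref{eq:h}) is continuous and
unbounded, and its minimum is twice the geometric mean of its two terms. A
suitable weight therefore exists exactly when
\[
2\sqrt{K(1-ak_5)(1-a/k_5)}\le b .
\]
This holds near both ends of $(a,a^{-1})$, where the left side tends to zero.
The equation $h=b$ for the weight involves only $k_1,\dots,k_5$.

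With the $k_i$ and the weight fixed, each $m_A/\psi_A$ is a constant. By
(\ref{eq:mu}), so is $\mu_i/\psi_i$ for $i\le4$. Hence $\mu_i<1$ when $s_i$
is large enough.
\end{proof}

For the converse, a \emph{relabeling} means applying an element of the Klein
four group $\{\mathrm{id},(12)(34),(13)(24),(14)(23)\}$ to the taxa, and
possibly exchanging the two trees together with their weights. The group
preserves each quartet topology and can move any taxon to position $1$. The
exchange leaves the mixture unchanged and inverts every $k_i$.

\begin{prop}[Matsen and Steel]\label{prop:converse}
A mixture fits $13|24$ if and only if, after a relabeling, it satisfies
(\ref{eq:order}), (\ref{eq:intercept}), (\ref{eq:slope}) and the two
equations $\theta_5\psi_5=a$ and $h=b$.
\end{prop}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:line}, since (\ref{eq:order}) gives
$\chi_{14}<\chi_{13}$. For necessity, relabel so that $k_1$ is a largest of
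the eight numbers $k_1^{\pm1},\dots,k_4^{\pm1}$. Lemma~\ref{lem:line} gives
$\chi_{14}<\chi_{13}$, $a=\theta_5\psi_5\in(0,1)$ and $b=h>0$. Thus
(\ref{eq:intercept}) and (\ref{eq:slope}) hold by Lemma~\ref{lem:signs}.

The line rises from $U$ to $V$, and both points lie below the diagonal $y=x$.
So the following four differences are positive:
\begin{align*}
\chi_{13}-\chi_{14}&=(k_1-k_2)(k_3-k_4),&
\chi_\emptyset-\chi_{12}&=(k_1k_2-1)(k_3k_4-1),\\
\chi_{14}-\chi_{12}&=(k_1-k_3)(k_4-k_2),&
\chi_{13}-\chi_\emptyset&=(k_1k_3-1)(1-k_2k_4).
\end{align*}
Each first factor is nonnegative by the choice of $k_1$, so all eight factors
are positive. This gives $k_1>k_3>k_4>k_2$ and $k_3k_4>1>k_2k_4$, whence
$k_3>1>k_2$. The second summand in (\ref{eq:intercept}) is then negative, so
the first is positive. As $k_1>1$, this forces $k_4>1$.
\end{proof}

This contains Proposition~7 of \citet{ms}. Their two equations are
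$\theta_5\psi_5=a$ and, after clearing denominators, $h=b$. Their remaining
inequalities restate that the fidelities $\theta_i$, $\psi_i$ and $\mu_i$ lie
in $(0,1)$. The proof of the original theorem and its converse is now
complete.

\SBsubsection{Pendant edges of the mimicked tree}

In this last section we show that the conditions $\mu_i<1$ hold
automatically.

\begin{prop}\label{prop:between}
If the mixture fits $13|24$, then $\mu_i$ lies strictly between $\theta_i$
and $\psi_i$ for $i=1,\dots,4$. In particular, every mixture that fits
$13|24$ mimics a $13|24$ tree.
\end{prop}

\begin{proof}
Relabel as in the preceding proof. Then $k_1k_2$, $k_1/k_2$, $k_3k_4$ and
$k_3/k_4$ all exceed one, and $k_2<1<k_4$. Put $z=\mu_5<1$,
$x_i=\theta_i/\mu_i$ and $y_i=\psi_i/\mu_i$. We must show that $1$ lies
strictly between $x_i$ and $y_i$.

Let $(X_1,\dots,X_5)$ equal $(x_1,\dots,x_4,\theta_5)$ with probability
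$\alpha$, and $(y_1,\dots,y_4,\psi_5)$ otherwise. Dividing each $m_A$ by
$\mu_A$ gives
\begin{gather*}
\E[X_1X_2X_3X_4]=\E[X_1X_3X_5]=\E[X_2X_4X_5]=1,\\
\E[X_1X_2]=\E[X_3X_4]=\E[X_1X_4X_5]=\E[X_2X_3X_5]=z.
\end{gather*}
Thus $X_1X_2$ and $X_3X_4$ each have mean $z$, and their product has mean
$1$. The same is true of $X_1/X_2$ and $X_3/X_4$ when the two outcomes are
reweighted by $X_2X_4X_5$. All four variables are strictly larger on the
first outcome than on the second.

Let $(R,S)$ be either of these two pairs, in either order. Let $u$ be the
smaller value of $R$ and $v$ the larger value of $S$, so $0<u<z$. The product
$(R-u)(S-v)$ vanishes on both outcomes. Taking its mean gives
$1-z(u+v)+uv=0$, that is,
\[
v=f(u),\qquad\text{where } f(u)=z+\frac{1-z^2}{z-u}.
\]
On $(0,z)$ the function $f$ is strictly increasing and exceeds $1/z>1$. The
four choices of $(R,S)$ give
\begin{align*}
x_3x_4&=f(y_1y_2),& x_3/x_4&=f(y_1/y_2),\\
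x_1x_2&=f(y_3y_4),& x_1/x_2&=f(y_3/y_4),
\end{align*}
with all four arguments in $(0,z)$. Multiplying the two arguments and the two
values in each row shows that $y_1,y_3<1<x_1,x_3$. Dividing instead shows
that $x_4-1$ has the sign of $y_2-1$, and $x_2-1$ has the sign of $y_4-1$.

Finally, $x_2y_4\le X_2X_4\le y_2x_4$ and $X_5<1$, so
\[
1=\E[X_2X_4X_5]<y_2x_4,\qquad
1=\E[X_1X_2X_3X_4]>x_2y_4\,\E[X_1X_3X_5]=x_2y_4 .
\]
Together with the matching signs, this gives $x_2,y_4<1<y_2,x_4$.
\end{proof}

\newpage

\begin{center}
\setlength{\unitlength}{1pt}
\begin{picture}(310,160)(-25,-40)
\put(-10,0){\vector(1,0){245}}
\put(0,-35){\vector(0,1){145}}
\put(239,-2){$x$}
\put(-10,106){$y$}
\multiput(0,0)(4,4){26}{\circle*{1}}
\put(104,102){$y=x$}
\thicklines
\put(0,-20){\line(2,1){220}}
\put(224,90){$y=ax-b$}
\put(-18,-23){$-b$}
\put(90,25){\circle*{4}}
\put(95,14){$U=(\chi_{14},\chi_{12})$}
\put(170,65){\circle*{4}}
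\put(175,54){$V=(\chi_{13},\chi_\emptyset)$}
\end{picture}
\end{center}

\noindent
Figure 1: The criterion for mixed branch repulsion, drawn schematically. The
points $U$ and $V$ depend only on the differences between the two sets of
pendant lengths. Suitable internal lengths and a mixing weight exist exactly
when $U$ is to the left of $V$ and the line through them has slope less than
one and passes below the origin.

\end{document}
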